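\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\begin{document}

\title{\bf Necessary and sufficient conditions for residual-based change point tests in functional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a functional linear model, the residual process used to detect a change in the error distribution is known to be asymptotically equivalent to the process of the true errors if the estimators are consistent and satisfy a Donsker condition. We replace this condition by sharp ones. Let $\lambda_j$ be the covariance eigenvalues of the covariate and $\tau_j=\sum_{l\ge j}\lambda_l$. For errors with a bounded density, equivalence holds for every slope estimator that converges faster than $(\sum_{j\le\sqrt n}(\tau_j/j^2)^{1/3})^{-3/2}$. Under standard regularity conditions this threshold is exact for every sequence of eigenvalues. In particular, consistency alone suffices if and only if $\sum_j(\lambda_j/j)^{1/3}<\infty$. For estimators that ignore the order of the observations and any continuous error distribution, equivalence holds if and only if a single residual is consistent on the probability scale. For such estimators we also obtain a finite sample bound and the rate $1/n$ for the change point estimator.
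\end{abstract}

MSC 2020 Classification: Primary 62R10; Secondary 62G10, 62G30, 60F17

Keywords and Phrases: Bernoulli processes, chaining, change points, exchangeability, functional regression, residual processes

\section{Introduction}

Let $Y=\alpha+\langle X,\beta\rangle+\eps$ be a linear model with a real response and a covariate in a separable Hilbert space. A change in the law of $\eps$ can be detected by splitting the sample at every possible point and comparing the empirical distribution functions of the residuals on the two sides. For observed errors this procedure was studied by Picard (1985), Carlstein (1988) and D\"umbgen (1991). Residual versions are due to Bai (1994), Koul (1996), Neumeyer and Van Keilegom (2009) and Selk and Neumeyer (2013), among others. The functional linear model was treated by Neumeyer and Selk (2024). They observed that the slowly converging drift caused by $\hat\beta-\beta$ cancels in the change point process, and proved that this process is asymptotically equivalent to the one built from the true errors. Besides consistent estimators and a H\"older continuous error distribution, their theorem requires $\hat\beta-\beta$ to lie in a fixed set of slopes whose half-spaces form a Donsker class. They verify this for sparse and for sufficiently smooth $\beta$. The argument builds on Neumeyer and Omelka (2023), and the same Donsker condition underlies the goodness-of-fit tests of Neumeyer and Selk (2025).

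We determine what is needed in place of that condition. For arbitrary estimators we find an explicit rate $r_n$, computed from the covariance eigenvalues, such that $\|\hat\beta-\beta\|=\op(r_n)$ implies equivalence. For errors with a bounded density we prove a converse that leaves no gap, not even a logarithmic one. For Brownian covariates, for instance, $r_n\asymp(\log n)^{-3/2}$, and there are consistent estimators for which the test has asymptotic size one. Such estimators have to use the order of the observations. For estimators that do not, we show that the Donsker, H\"older and moment conditions can all be dropped, and that consistency of $\hat\beta$ can be weakened to a condition that is also necessary.

Residual empirical processes with a growing number of parameters were studied by Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001), under conditions that relate the dimension to the sample size. We know of no earlier exact threshold in terms of the spectrum. Our upper bound uses an idea from Talagrand's (1994) work on ellipsoids, namely that the accuracy of the nets in a chaining argument should depend on the point being approximated; see also van Handel (2018). The lower bound uses the theorem of Bednorz and Lata{\l}a (2014) on Bernoulli processes. That symmetric fitting gives exchangeable residuals is the basis of conformal prediction (Vovk et al., 2005), and Cui et al.\ (2025) use it to obtain exactly distribution-free rank tests for change points. Their theorem gives the null law of a rank statistic. The question here is whether the residual process is close to the error process on the same sample, which is what transfers local power from one test to the other.

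Section 2 states the results under the null hypothesis, and Section 3 evaluates their conditions in examples. Section 4 treats one change point, Section 5 gives a non-asymptotic bound, and Section 6 contains closing comments. All proofs are in the appendix.

\section{Model, test statistic and main results under the null}

Let $\mathcal H$ be a separable Hilbert space and
$$Y_i=\alpha+\langle X_i,\beta\rangle+\eps_i,\qquad i=1,\dots,n,$$
where $\alpha\in\R$, $\beta\in\mathcal H$, and the $X_i$ are iid in $\mathcal H$ and independent of the errors. Under the null hypothesis, which is in force except in Section 4, the errors are iid with a continuous cdf $F$. Estimators $\hat\alpha,\hat\beta$ give residuals $\hat\eps_i=Y_i-\hat\alpha-\langle X_i,\hat\beta\rangle$. Write $\hat F_k$ and $F_k$ for the empirical cdfs of the first $k$ residuals and errors, and put
$$\hat G_n(t,z)=\frac{\nt}{\sqrt n}\big(\hat F_{\nt}(z)-\hat F_n(z)\big),\qquad G_n(t,z)=\frac{\nt}{\sqrt n}\big(F_{\nt}(z)-F_n(z)\big).$$
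The test statistic is $T_n=\sup_{t\in[0,1],z\in\R}|\hat G_n(t,z)|$. The property of interest is
\begin{equation}\label{equiv}
D_n:=\sup_{t\in[0,1]}\sup_{z\in\R}|\hat G_n(t,z)-G_n(t,z)|=\op(1).
\end{equation}
By Bickel and Wichura (1971), it implies that $\hat G_n$ converges weakly to $G(t,F(z))$, where $G$ is the centered Gaussian process on $[0,1]^2$ with covariance $(s\wedge t-st)(u\wedge v-uv)$. The classical critical values then apply. Since \eqref{equiv} persists under contiguous alternatives, the test also has the local power of the test based on the true errors.

Theorem 2.2 of Neumeyer and Selk (2024) states that \eqref{equiv} holds if $E\|X_1\|<\infty$ and the following three conditions are met.
\begin{itemize}
\item[\bf(a.1)] $|\hat\alpha-\alpha|+\|\hat\beta-\beta\|=\op(1)$.
\item[\bf(a.2)] $|F(z)-F(z')|\le c|z-z'|^\gamma$ for all $z,z'$, where $\gamma\in(0,1]$.
\item[\bf(a.3)] With probability tending to one, $\hat\beta-\beta$ lies in a fixed set $\mathcal B$ for which the functions $(x,e)\mapsto I\{e\le v+\langle x,b\rangle\}$, $v\in\R$, $b\in\mathcal B$, form a Donsker class.
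\end{itemize}

We first consider arbitrary estimators. Suppose that $E\|X_1\|^2<\infty$ and that $X_1$ is not constant. Let $\mu=EX_1$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator, continued by zeros if its rank is finite. With $\gamma$ from (a.2), define
\begin{equation}\label{rate}
\tau_j=\sum_{l\ge j}\lambda_l,\qquad \Lambda_n=\sum_{j\le\sqrt n}\Big(\frac{\tau_j^\gamma}{j^2}\Big)^{1/(4-\gamma)},\qquad r_n=\Lambda_n^{-(4-\gamma)/(2\gamma)}.
\end{equation}
The sequence $r_n$ is nonincreasing and bounded by $\tau_1^{-1/2}$.

\begin{theo}\label{upper}
Assume (a.2) and $E\|X_1\|^2<\infty$. Then \eqref{equiv} holds for all estimators with $\hat\alpha-\alpha=\op(1)$ and $\|\hat\beta-\beta\|=\op(r_n)$.
\end{theo}

The converse uses two regularity conditions.
\begin{itemize}
\item[\bf(b.1)] $F$ has a bounded density, which is bounded away from zero on some open interval.
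\item[\bf(b.2)] $E\|X_1\|^2<\infty$, and $E\langle X_1-\mu,b\rangle^4\le M(E\langle X_1-\mu,b\rangle^2)^2$ for some $M$ and all $b\in\mathcal H$.
\end{itemize}
Under (b.1) we take $\gamma=1$. Condition (b.2) is customary in functional regression, see Yuan and Cai (2010), and holds with $M=3$ for Gaussian covariates.

\begin{theo}\label{lower}
Assume (b.1) and (b.2), and let $0<\delta_n\to0$. Then \eqref{equiv} holds for all estimators with $\hat\alpha-\alpha=\op(1)$ and $\|\hat\beta-\beta\|=\Op(\delta_n)$ if and only if $\delta_n=o(r_n)$, that is,
$$\delta_n^{2/3}\sum_{j\le\sqrt n}\Big(\frac{\tau_j}{j^2}\Big)^{1/3}\to0.$$
If $\delta_n/r_n\to\infty$, then $T_n\to\infty$ in probability for some of these estimators.
\end{theo}

Here the model is fixed and an estimator is any measurable function of the data, so the estimators that witness necessity may be tailored to the model. The last part of the following corollary avoids this. We call an estimator \emph{symmetric} if it is invariant under permutations of the pairs $(X_i,Y_i)$.

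\begin{cor}\label{series}
Assume (b.1) and (b.2). Condition (a.1) implies \eqref{equiv} for all estimators if and only if
\begin{equation}\label{sum}
\sum_{j\ge1}(\lambda_j/j)^{1/3}<\infty.
\end{equation}
If the series diverges, every symmetric estimator satisfying (a.1) can be modified, by a rule that uses only the data, so that (a.1) still holds and $T_n\to\infty$ in probability.
\end{cor}

Thus (a.3) cannot simply be deleted. It can be deleted under the following condition.
\begin{itemize}
\item[\bf(b.3)] For each $n$, the pairs $(\eps_1,\hat\eps_1),\dots,(\eps_n,\hat\eps_n)$ are exchangeable.
\end{itemize}

\begin{theo}\label{exch}
Let the $\eps_i$ be iid with a continuous cdf $F$, and let the $\hat\eps_i$ be any random variables satisfying (b.3). Then \eqref{equiv} holds if and only if
\begin{equation}\label{one}
F(\hat\eps_1)-F(\eps_1)=\op(1).
\end{equation}
\end{theo}

\begin{rem}\label{shuffle}\rm
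Symmetric estimators satisfy (b.3), and (a.1) implies \eqref{one} because $|\hat\eps_1-\eps_1|\le|\hat\alpha-\alpha|+\|X_1\|\,\|\hat\beta-\beta\|$. For these estimators the theorem of Neumeyer and Selk therefore holds without (a.3), without moments, and with continuity in place of (a.2).

Any other estimator satisfies (b.3) once it is computed from an independently and uniformly \emph{shuffled} copy of the data, with the residuals kept in their original order. Indeed, a fixed permutation composed with a uniform one is again uniform. Under the null hypothesis shuffling does not change the law of the estimator, so it preserves (a.1).
\end{rem}

\section{Discussion of assumptions and examples}

\subsection{The rate condition}

Since $\tau_j\to0$, we always have $\Lambda_n=o(n^{(2-\gamma)/(8-2\gamma)})$. Hence Theorem \ref{upper} applies to every square integrable covariate as soon as
\begin{equation}\label{universal}
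\|\hat\beta-\beta\|=\Op\big(n^{-(2-\gamma)/(4\gamma)}\big).
\end{equation}
For a bounded error density this is the rate $n^{-1/4}$. Much less is needed for most spectra.

\begin{example}\rm
Let $\gamma=1$ and $\lambda_j\asymp j^{-a}$ with $a>1$. Then $\tau_j\asymp j^{1-a}$ and
$$r_n\asymp\begin{cases}1,&a>2,\\ (\log n)^{-3/2},&a=2,\\ n^{-(2-a)/4},&1<a<2.\end{cases}$$
Brownian motion and the Brownian bridge have $a=2$. Letting $a\downarrow1$ shows that the exponent $1/4$ above cannot be lowered. If $\lambda_j\asymp j^{-2}(\log j)^{-s}$, then \eqref{sum} holds exactly when $s>3$.
\end{example}

\begin{example}\rm
Smoothness of the estimator can take the place of eigenvalue decay. Let $(\psi_j)$ be an orthonormal basis and $\|b\|_s^2=\sum_jj^{2s}\langle b,\psi_j\rangle^2$. Then $\langle X,b\rangle=\langle X',b'\rangle$, where $X'=\sum_jj^{-s}\langle X,\psi_j\rangle\psi_j$ and $\|b'\|=\|b\|_s$. The eigenvalue tail sums of $X'$ are at most $j^{-2s}\tau_1$, so its sequence $\Lambda_n$ is bounded if $s>1/\gamma-1/2$. For such $s$, the condition on $\hat\beta$ in Theorem \ref{upper} may be replaced by $\|\hat\beta-\beta\|_s=\op(1)$. The bracketing condition in Lemma 3.2 of Neumeyer and Selk (2024) asks for smoothness larger than $1/\gamma$. With a second moment of $X$ we thus save half a derivative, whatever the spectrum.
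\end{example}

\subsection{The exchangeability condition}

Penalized least squares and principal component estimators are symmetric whenever their tuning parameters are, for example under generalized cross-validation. This includes the estimator of Yuan and Cai (2010). Condition \eqref{one} concerns fitted values only, and by (b.3) it follows from $Q_n:=n^{-1}\sum_i(\hat\eps_i-\eps_i)^2=\op(1)$.

\begin{example}\rm
Let $E\|X_1\|^2<\infty$, and let the errors be centered with variance $\sigma^2$. Let $\hat\Gamma$ be the sample covariance operator and $\hat\alpha=\overline Y_n-\langle\overline X_n,\hat\beta\rangle$. For ridge regression with penalty $\rho_n\|b\|^2$, expanding in the eigenvectors of $\hat\Gamma$ gives
$$E[Q_n\mid X_1,\dots,X_n]\le\frac{\sigma^2}n+\frac{\rho_n\|\beta\|^2}4+\frac{\sigma^2\operatorname{tr}\hat\Gamma}{4n\rho_n}.$$
For regression on $k_n$ principal components the bound is $\sigma^2(k_n+1)/n+\|\beta\|^2\operatorname{tr}\hat\Gamma/(k_n+1)$. So \eqref{equiv} holds for every $\beta\in\mathcal H$ if $\rho_n\to0$ and $n\rho_n\to\infty$, or if $k_n\to\infty$ and $k_n=o(n)$. The slope need not be smooth, sparse or identifiable, and (a.1) may fail.
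\end{example}

\section{Fixed one-change point alternative: consistency of the test and rate of the change point estimator}

Let $k^*=\lfloor n\vartheta^*\rfloor$ with $\vartheta^*\in(0,1)$. Suppose now that the errors are independent, with cdf $F^{(1)}$ up to index $k^*$ and cdf $F^{(2)}\ne F^{(1)}$ afterwards, both continuous. Let $\hat\vartheta_n$ be the smallest maximizer of $t\mapsto\sup_z|\hat G_n(t,z)|$. Under H\"older and Donsker conditions, Neumeyer and Selk (2024) prove that the test and $\hat\vartheta_n$ are consistent. Without these conditions we obtain the rate that D\"umbgen (1991) found for observed data.

\begin{theo}\label{alt}
Let the estimators be symmetric or computed from shuffled data. Assume $n^{-1}\sum_i(|\hat\eps_i-\eps_i|\wedge1)=\op(1)$, which holds under (a.1). Then $T_n\to\infty$ in probability and $\hat\vartheta_n-\vartheta^*=\Op(1/n)$.
\end{theo}

\section{Finite sample properties}

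Return to the null hypothesis and assume (b.3). If the residuals have no ties, their ranks are uniform, and $T_n$ has exactly the law of $\sup|G_n|$. This is a case of Theorem 1 in Cui et al.\ (2025). The next result bounds the distance between the two processes. Let
$$d_i(z)=I\{\hat\eps_i\le z\}-I\{\eps_i\le z\},\qquad\Delta_n=\sup_{z\in\R}\frac1n\sum_{i=1}^n|d_i(z)|.$$
Thus $\Delta_n$ is the largest fraction of observations that estimation moves across one level.

\begin{prop}\label{finite}
Under (b.3), $E[D_n^2]\le C\,E[\Delta_n\log(e/\Delta_n)]$ for all $n\ge2$, where $C$ is a universal constant.
\end{prop}

The logarithm cannot be removed. Take uniform errors on $[-\frac12,\frac12]$ and $\hat\eps_i=\eps_i-a$. Then $\Delta_n\to a$, and $D_n$ converges in law to $\sup_{t,z}|G(t,F(z+a))-G(t,F(z))|$. By L\'evy's modulus of continuity for the Brownian bridge $2G(\frac12,\cdot)$, the second moment of this limit is at least a constant times $a\log(1/a)$ for small $a$.

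\section{Concluding remarks}

The proof of Theorem \ref{upper} gives more than \eqref{equiv}. Let $R_n(z)=E_X[F(z+\hat\alpha-\alpha+\langle X,\hat\beta-\beta\rangle)]-F(z)$, where $E_X$ integrates over an independent copy of the covariate. Then
\begin{equation}\label{expansion}
\sup_{t,z}\frac{\nt}{\sqrt n}\big|\hat F_{\nt}(z)-F_{\nt}(z)-R_n(z)\big|=\op(1).
\end{equation}
Parts (ii) and (iii) of Theorem 2.1 in Neumeyer and Selk (2025) rest on this expansion and already assume the rate $\op(n^{-1/4})$. By \eqref{universal}, their Donsker assumption is redundant.

Our results have some limits. The rate $r_n$ is shown to be exact only for $\gamma=1$. An unshuffled, order-dependent estimator may satisfy (a.3) without satisfying our rate condition, and the original theorem is then the one to use. Serially dependent data are not covered.

\begin{appendix}
\section{Proofs}

In Sections A.1--A.3, $C$ and $\kappa$ denote positive constants that depend only on the model and may change from line to line. There we write $X_i$ for the centered covariate $X_i-\mu$, put $Z_i=(X_i,\eps_i)$, and let $(X,\eps)$ have the law $P$ of $Z_1$. Define
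$$f_{v,b}(x,e)=I\{e\le v+\langle x,b\rangle\},\qquad\nu_n(f)=\max_{k\le n}\frac1{\sqrt n}\Big|\sum_{i\le k}(f(Z_i)-Pf)\Big|.$$
Then $\nu_n$ is a seminorm, and $I\{\hat\eps_i\le z\}=f_{z+\hat a,\hat b}(Z_i)$ with $\hat b=\hat\beta-\beta$ and $\hat a=\hat\alpha-\alpha+\langle\mu,\hat b\rangle$.

Let $\phi_j$ be orthonormal eigenvectors for the positive $\lambda_j$. Since $X$ lies in their closed span almost surely, it suffices to consider $b$ in that span. We write $|b|_\Gamma^2=E\langle X,b\rangle^2=\sum_j\lambda_j\langle b,\phi_j\rangle^2$. By (a.2) and Jensen's inequality,
\begin{equation}\label{holder}
P|f_{v,b}-f_{v,b'}|\le c|b-b'|_\Gamma^\gamma.
\end{equation}
Throughout, $\sigma_i$ are independent random signs and $\zeta_i$ are independent standard normal variables, independent of everything else.

We use symmetrization, contraction, the Sudakov--Fernique inequality and Dudley's bound (see Boucheron et al., 2013), and the following four results.
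\begin{itemize}
\item[(T1)] Bernstein's inequality in maximal form: if $|f|\le1$ and $y>0$, then $\PP\big(\nu_n(f)>(2yPf^2)^{1/2}+y/\sqrt n\big)\le2e^{-y}$.
\item[(T2)] If $S=\sup_q\sum_iq(Z_i)$ for a countable class of $[0,1]$-valued functions, then $Ee^S\le e^{(e-1)ES}$. Hence $\PP(S\ge2ES+y)\le e^{-y}$. This is the inequality for self-bounding functions (Boucheron et al., 2013, Theorem 6.12).
\item[(T3)] For finite $T\subset\R^n$ put $\mathsf b(T)=E\max_{t\in T}\sum_i\sigma_it_i$ and $\mathsf g(T)=E\max_{t\in T}\sum_i\zeta_it_i$. Then $T\subset T_1+T_2$ with $\sup_{t\in T_1}\|t\|_1\le C\mathsf b(T)$ and $\mathsf g(T_2)\le C\mathsf b(T)$, where $C$ is universal (Bednorz and Lata{\l}a, 2014, Theorem 1.1).
\item[(T4)] If $S=\sup_q\sum_iq_i(Z_i)$ for a countable class of $n$-tuples of centered $[-1,1]$-valued functions, then $\Var S\le\sup_q\sum_iPq_i^2+2ES$ (Klein and Rio, 2005).
\end{itemize}

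\subsection{Proof of Theorem \ref{upper}}

Choose a positive deterministic $\delta=\delta_n=o(r_n)$ with $\PP(\|\hat b\|\le\delta)\to1$. We show that
\begin{equation}\label{goal}
\sup_{v\in\R,\ \|b\|\le\delta}\nu_n(f_{v,b}-f_{v,0})=\op(1).
\end{equation}
This suffices. Indeed, $\hat a=\op(1)$ and $F$ is uniformly continuous, so asymptotic equicontinuity of the classical sequential empirical process gives $\sup_z\nu_n(f_{z+\hat a,0}-f_{z,0})=\op(1)$. Together with \eqref{goal} this yields $\sup_z\nu_n(f_{z+\hat a,\hat b}-f_{z,0})=\op(1)$. That supremum is the left side of \eqref{expansion}, and $D_n$ is at most twice as large.

\medskip\noindent{\it Step 1: blocks.}
Put $\omega=(\delta/r_n)^{\gamma/2}\to0$, and let $n$ be so large that $\omega\le1$. Let $K$ be the largest integer with $2^K\le\sqrt n\max(\omega,n^{-1/8})$, and put $\eta=2^K/\sqrt n$. Then
\begin{equation}\label{eta}
K\to\infty,\qquad\eta\to0,\qquad\omega^2/\eta\to0,\qquad(K+1)2^{-K}/\eta\to0.
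\end{equation}
For $l\ge0$ let $\mathcal H_l$ be the span of the $\phi_j$ with $2^{l+1}-1\le j<2^{l+2}-1$. Its dimension is at most $2^{l+1}$. Put
$$s_l=(2^{-l}\tau_{2^l})^{1/2},\qquad x_l=2^l(\delta s_l)^\gamma.$$
By monotonicity, $\lambda_j\le s_l^2$ for all $j\ge2^{l+1}-1$. Grouping the terms of $\Lambda_n$ dyadically gives
\begin{equation}\label{xsum}
\sum_{l\le K}x_l^{2/(4-\gamma)}=\delta^{2\gamma/(4-\gamma)}\sum_{l\le K}2^l\Big(\frac{\tau_{2^l}^\gamma}{4^l}\Big)^{1/(4-\gamma)}\le2\delta^{2\gamma/(4-\gamma)}\Lambda_n=2\omega^{4/(4-\gamma)}.
\end{equation}
In particular $x_l\le4\omega^2$ for $l\le K$.

For $\|b\|\le\delta$, let $b_l$ be the projection of $b$ on $\mathcal H_l$ and $\theta_l=\|b_l\|/\delta$. Then $\sum_l\theta_l^2\le1$ and
$$|b_l|_\Gamma^\gamma\le2^{-l}x_l\theta_l^\gamma,\qquad\Big|\sum_{l>K}b_l\Big|_\Gamma^\gamma\le2^{-K}x_K,\qquad|b|_\Gamma\le\delta s_0\le1.$$
H\"older's inequality with exponents $4/(4-\gamma)$ and $4/\gamma$, and \eqref{xsum}, give
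\begin{equation}\label{key}
\sum_{l\le K}(x_l\theta_l^\gamma)^{1/2}\le2\omega.
\end{equation}

\medskip\noindent{\it Step 2: nets.}
Let $p=4^{1/\gamma}$. For $l\le k\le K$ and $u\in\{1,p^{-1},\dots,p^{-l}\}$, fix a $up^{l-k}$-net, in the norm $|\cdot|_\Gamma$, of the ball $\{h\in\mathcal H_l:|h|_\Gamma\le u\}$. By the volume bound it can be chosen with at most $(3p^{k-l})^{2^{l+1}}$ points.

Given $b$, let $u_l$ be the smallest of these values $u$ with $u\ge|b_l|_\Gamma$. Then $u_l^\gamma\le4|b_l|_\Gamma^\gamma+4^{-l}$. Let $g_k(b)$ be the sum, over $l\le k$, of a nearest point to $b_l$ in the net for $(l,k,u_l)$. The number of possible values of $g_k(b)$ is at most
$$\prod_{l\le k}(l+1)(3p^{k-l})^{2^{l+1}}\le\exp(C2^k).$$
Subadditivity of $x\mapsto x^\gamma$ gives
$$|b-g_k(b)|_\Gamma^\gamma\le\sum_{l\le k}4^{l-k}u_l^\gamma+\sum_{k<l\le K}|b_l|_\Gamma^\gamma+2^{-K}x_K\le2^{-k}\chi_k(b),$$
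where
$$\chi_k(b)=4\sum_{l\le K}2^{-|k-l|}x_l\theta_l^\gamma+2^{k-K}x_K+(k+1)2^{-k}.$$
By \eqref{key} and subadditivity of the square root, for every $L\le K$,
\begin{equation}\label{chisum}
\sup_{\|b\|\le\delta}\sum_{k=L}^K\chi_k(b)^{1/2}\le C(\omega+2^{-L/3}).
\end{equation}

For each possible value $g$ of $g_k(b)$, the cdf of $\eps-\langle X,g\rangle$ is continuous. So there is a grid $-\infty=v_0<\dots<v_{4^k}=\infty$ with $Pf_{v_m,g}=m4^{-k}$. Define $\pi_k(v,b)=f_{v_m,g}$, where $g=g_k(b)$ and $v_m\le v<v_{m+1}$. These functions form a set $\mathcal N_k$ with at most $\exp(C2^k)$ elements, and by \eqref{holder},
\begin{equation}\label{approx}
2^kP|f_{v,b}-\pi_k(v,b)|\le(c+1)\chi_k(b).
\end{equation}

\medskip\noindent{\it Step 3: chaining up to level $K$.}
Fix $L\ge1$. By (T1) and a union bound, with probability at least $1-2\sum_{k\ge L}e^{-2^k}$ we have
$$\nu_n(f-f')\le C\big((2^kP|f-f'|)^{1/2}+2^k/\sqrt n\big)$$
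for all $L\le k\le K$ and all $f,f'\in\mathcal N_k\cup\mathcal N_{k-1}$. Apply this to the links $\pi_k(v,b)-\pi_{k-1}(v,b)$ and $\pi_k(v,0)-\pi_{k-1}(v,0)$ for $L<k\le K$, and to $\pi_L(v,b)-\pi_L(v,0)$. For the last difference note that $P|f_{v,b}-f_{v,0}|\le cx_0\le4c\omega^2$. By \eqref{chisum} and \eqref{approx}, on the same event,
\begin{equation}\label{chain}
\sup_{v,\ \|b\|\le\delta}\nu_n\big(\pi_K(v,b)-\pi_K(v,0)\big)\le C\big(2^{L/2}\omega+2^{-L/3}+\eta\big).
\end{equation}
Letting $n\to\infty$ and then $L\to\infty$ shows that the left side is $\op(1)$.

\medskip\noindent{\it Step 4: the remainder.}
It remains to bound $\nu_n(f_{v,b}-\pi_K(v,b))$. We do so by counting the observations at which the two indicators differ. Define $\rho$ by $\rho^\gamma=2^{-K}\sup_{\|b\|\le\delta}\chi_K(b)$. Then $\rho\ge\delta s_K$ and $\rho^\gamma\ge4^{-K}$, and by \eqref{eta},
\begin{equation}\label{rho}
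\sqrt n\,\rho^\gamma\le\big(C\omega^2+(K+1)2^{-K}\big)/\eta\to0.
\end{equation}
Let $\Pi$ be the projection on the blocks with $l>K$. Every difference $b-g_K(b)$ belongs to $\mathcal K=\{h:|h|_\Gamma\le\rho,\ \|\Pi h\|\le\delta\}$.

Fix a possible value $g$ of $g_K(b)$ and a finite point $w$ of its grid. Put $e_i=\eps_i-w-\langle X_i,g\rangle$, $a_i=1/(|e_i|\vee\rho)$ and $\psi(y)=y^2\wedge1$. The indicators $f_{w,g+h}$ and $f_{w,g}$ can differ at $Z_i$ only if $|e_i|\le|\langle X_i,h\rangle|$. Therefore
$$\sup_{h\in\mathcal K}\sum_i|f_{w,g+h}-f_{w,g}|(Z_i)\le S_{w,g}:=\sup_{h\in\mathcal K}\sum_i\max\big\{I\{|e_i|\le\rho\},\psi(a_i\langle X_i,h\rangle)\big\}.$$
The summands on the right are continuous in $h$, so the supremum may be taken over a countable set.

By (a.2), $\PP(|e_i|\le u\mid X_i)\le c(2u)^\gamma$, and hence
$$E[a_i^2\mid X_i]=\int_\rho^\infty2u^{-3}\,\PP(|e_i|\le u\mid X_i)\,du\le C\rho^{\gamma-2}.$$
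It follows that $E\psi(a_i\langle X_i,h\rangle)\le C\rho^\gamma$ for $h\in\mathcal K$. It also follows that $V=\sum_i\sigma_ia_iX_i$ satisfies $E\langle V,\phi_j\rangle^2\le Cn\rho^{\gamma-2}\lambda_j$. Since $\delta^2\tau_{2^K}=2^K(\delta s_K)^2\le2^K\rho^2$, we get
$$E\sup_{h\in\mathcal K}\langle V,h\rangle\le\rho\,E\Big(\sum_{j<2^{K+2}-1,\ \lambda_j>0}\frac{\langle V,\phi_j\rangle^2}{\lambda_j}\Big)^{1/2}+\delta E\|\Pi V\|\le C(n\rho^\gamma2^K)^{1/2}.$$
The function $\psi$ is 2-Lipschitz, so symmetrization and contraction give
$$ES_{w,g}\le Cn\rho^\gamma+4E\sup_{h\in\mathcal K}\langle V,h\rangle\le C(n\rho^\gamma+2^K).$$

Put $S_{\pm\infty,g}=0$. If $g=g_K(b)$ and $v_m\le v<v_{m+1}$, monotonicity in $v$ yields
$$\sum_i|f_{v,b}-\pi_K(v,b)|(Z_i)\le S_{v_m,g}+S_{v_{m+1},g}+\sum_i(f_{v_{m+1},g}-f_{v_m,g})(Z_i).$$
The last sum has mean $n4^{-K}\le n\rho^\gamma$. There are at most $\exp(C2^K)$ pairs $(m,g)$. By (T2) and a union bound, the right side is at most $C(n\rho^\gamma+2^K)$ for all of them, with probability at least $1-e^{-2^K}$. On this event, \eqref{approx} gives
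$$\sup_{v,\ \|b\|\le\delta}\nu_n\big(f_{v,b}-\pi_K(v,b)\big)\le C(\sqrt n\,\rho^\gamma+\eta),$$
which tends to zero by \eqref{eta} and \eqref{rho}. The bound includes $b=0$. With Step 3 it proves \eqref{goal}. \hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}

Sufficiency follows from Theorem \ref{upper}. For the converse, choose $z_0$ and $\ell,c_0>0$ such that the error density is at least $c_0$ on $[z_0-\ell,z_0+\ell]$. Write $f_b=f_{z_0,b}$ and
$$w_k=(4^k\lambda_{2^k})^{1/3},\qquad W_K=\sum_{k=0}^Kw_k.$$
We bound a Rademacher average from below in two ways. Lemmas \ref{cube} and \ref{head} use the first $\sqrt n$ eigendirections, and Lemma \ref{tail} uses the others.

\begin{lemma}\label{cube}
There is $\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ and $K\ge0$ there are a set $B(\delta,K)\subset\{b:\|b\|\le\delta\}$ of at most $2^{2^K}$ points and a centered Gaussian vector $(\xi_b)_{b\in B(\delta,K)}$ such that
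$$E(\xi_b-\xi_{b'})^2\le P|f_b-f_{b'}|,\qquad E\max_b\xi_b\ge\kappa\delta^{1/2}W_K^{3/4}.$$
\end{lemma}

\noindent{\it Proof.}
By (b.2) and H\"older's inequality, $E|\langle X,h\rangle|\ge M^{-1/2}|h|_\Gamma$. If $\|b\|,\|b'\|\le\delta$, then $|\langle X,b\rangle|\vee|\langle X,b'\rangle|>\ell$ has probability at most $2\lambda_1\delta^2/\ell^2$. Restricting to the complement of this event and using the Cauchy--Schwarz inequality, we obtain, for $\delta_0$ small enough,
\begin{equation}\label{metric}
P|f_b-f_{b'}|\ge c_0\big(M^{-1/2}-(2\lambda_1)^{1/2}\delta/\ell\big)|b-b'|_\Gamma\ge\kappa|b-b'|_\Gamma.
\end{equation}

Let $\mathcal G$ be the set of $k\le K$ such that $w_k>0$ and $w_l\le2^{(l-k)/4}w_k$ for all $k\le l\le K$. If $w_k>0$, a maximizer $l$ of $2^{-l/4}w_l$ over $k\le l\le K$ belongs to $\mathcal G$ and satisfies $w_k\le2^{-(l-k)/4}w_l$. Summing over $k$ gives $\sum_{k\in\mathcal G}w_k\ge\kappa W_K$. For $k\in\mathcal G$ put
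$$u_k=\delta(w_k\lambda_{2^k}/W_K)^{1/2}=\delta W_K^{-1/2}2^{-k}w_k^2.$$
Then $u_l\le2^{-(l-k)/2}u_k$ for $k<l$ in $\mathcal G$.

Let $J_k=\{j\in\mathbb N:2^{k-1}<j\le2^k\}$ and $m_k=|J_k|\ge2^{k-1}$. For a vector $y$ of signs indexed by $\bigcup_{k\in\mathcal G}J_k$, define
$$b(y)=\sum_{k\in\mathcal G}\frac{u_k}{\sqrt{m_k}}\sum_{j\in J_k}\frac{y_j\phi_j}{\sqrt{\lambda_j}},\qquad\xi(y)=\sum_{k\in\mathcal G}\Big(\frac{u_k}{m_k}\Big)^{1/2}\sum_{j\in J_k}y_j\zeta_j.$$
Then $\|b(y)\|^2\le\sum_{k\in\mathcal G}u_k^2/\lambda_{2^k}\le\delta^2$, and
$$E\max_y\xi(y)=\sqrt{2/\pi}\sum_{k\in\mathcal G}(u_km_k)^{1/2}\ge\kappa\delta^{1/2}W_K^{-1/4}\sum_{k\in\mathcal G}w_k\ge\kappa\delta^{1/2}W_K^{3/4}.$$
Suppose that $y$ and $y'$ differ in a fraction $\theta_k$ of the coordinates in $J_k$, and put $s^2=\sum_ku_k^2\theta_k=|b(y)-b(y')|_\Gamma^2/4$. The geometric decay of the $u_k$ gives
$$E(\xi(y)-\xi(y'))^2=4\sum_{k\in\mathcal G}u_k\theta_k\le4\sum_{k\in\mathcal G}\min(u_k,s^2/u_k)\le Cs.$$
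By \eqref{metric}, the points $b(y)$ and a constant multiple of $\xi$ have the required properties. \hfill$\Box$

\medskip
For $\delta=\delta_n\le\delta_0$, let $B_n$ be a countable dense subset of $\{b:\|b\|\le\delta\}$ that contains $0$ and all sets $B(\delta,K)$. Put
$$A_n=\frac1{\sqrt n}E\sup_{b\in B_n}\sum_{i=1}^n\sigma_if_b(Z_i).$$

\begin{lemma}\label{head}
For every $K\ge0$, $A_n\ge\kappa\delta^{1/2}W_K^{3/4}-C2^K/\sqrt n$.
\end{lemma}

\noindent{\it Proof.}
Let $N=2^K$, $t_b=(f_b(Z_i))_{i\le n}$ and $T=\{t_b:b\in B(\delta,K)\}\subset\{0,1\}^n$. Given the data, write each $t\in T$ as $t^1+t^2$ according to (T3). Let $\tilde t$ be the coordinatewise projection of $t^2$ on $[0,1]$. By the Sudakov--Fernique inequality this projection does not increase $\mathsf g$. Moreover $|t_i-\tilde t_i|\le1\wedge|t_i^1|$, so $\|t-\tilde t\|_2^2\le C\mathsf b(T)$. As $|T|\le2^N$, it follows that
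\begin{equation}\label{gb}
\mathsf g(T)\le C\mathsf b(T)+C(N\mathsf b(T))^{1/2}\le C\mathsf b(T)+N.
\end{equation}

A binomial variable $S$ satisfies $Ee^{-S}\le e^{-ES/2}$, and so $\PP(S\le ES/2-y)\le e^{-y}$. With probability at least $1-4^Ne^{-3N}\ge1/2$ we therefore have
$$\|t_b-t_{b'}\|_2^2+3N\ge\frac n2P|f_b-f_{b'}|\qquad\text{for all }b,b'\in B(\delta,K).$$
On this event, add to each $\sum_i\zeta_if_b(Z_i)$ an independent centered normal variable with variance $3N/2$. This raises the expected maximum by at most $2N$. The Sudakov--Fernique inequality now gives $(n/2)^{1/2}E\max_b\xi_b\le\mathsf g(T)+2N$. Combine this with Lemma \ref{cube} and \eqref{gb}, and take expectations, using $\mathsf b(T)\ge0$ and $E\mathsf b(T)\le\sqrt nA_n$. \hfill$\Box$

\medskip
From now on $m=2^{K_0}$ is the power of two with $m\le\sqrt n<2m$.

\begin{lemma}\label{tail}
There is $\kappa_1>0$ such that $A_n\ge\kappa\eta$ whenever $\tau_m>0$, $n^{-1/2}\le\eta\le\ell\sqrt n$ and
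\begin{equation}\label{admiss}
\eta\,\frac{m\lambda_m}{\tau_m}+\frac{\eta^3}{\delta^2m\tau_m}\le\kappa_1.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
We construct a slope that places most of the errors near $z_0$ on a prescribed side of the threshold. Let $V_i$ be the projection of $X_i$ on the closed span of the $\phi_j$ with $j\ge m$. Then $E\|V_1\|^2=\tau_m$ and $E\langle V_1,V_2\rangle^2\le\lambda_m\tau_m$. By (b.2) and the Cauchy--Schwarz inequality, $E\|V_1\|^4\le M\tau_m^2$. The Paley--Zygmund inequality thus gives $\PP(\|V_1\|^2\ge\tau_m/2)\ge1/(4M)$.

Put $u=\eta/\sqrt n$ and $p=\PP(|\eps-z_0|\le u)\in[2c_0u,2cu]$, and define
$$\mathcal I=\{i:|\eps_i-z_0|\le u,\ \|V_i\|^2\ge\tau_m/2\},\qquad b^*=\frac{4u}{\tau_m}\sum_{l\in\mathcal I}\sigma_lV_l,$$
$$H_i=\frac{4u}{\tau_m}\sum_{l\in\mathcal I\setminus\{i\}}\sigma_l\langle V_i,V_l\rangle.$$
Call $i\in\mathcal I$ successful if $|H_i|<u$ and $\|b^*\|\le\delta$. For successful $i$ we have $\sigma_i\langle X_i,b^*\rangle\ge2u-|H_i|>u$. Let $\tilde b$ be the first element, in a fixed enumeration of $B_n$, with $\sigma_i\langle X_i,\tilde b\rangle>u$ for all successful $i$. It exists because $B_n$ is dense in the ball.

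The quantity $\sigma_i(f_{\tilde b}(Z_i)-\frac12)$ equals $\frac12$ for successful $i$ and is always at least $-\frac12$. The set $\mathcal I$ does not depend on the signs, and $\tilde b$ does not depend on the signs outside $\mathcal I$. Hence
$$\sqrt nA_n\ge E\sum_{i\in\mathcal I}\sigma_i\big(f_{\tilde b}(Z_i)-\tfrac12\big)\ge np\Big(\frac1{8M}-\PP\big(|H_1|\ge u\text{ or }\|b^*\|>\delta\ \big|\ |\eps_1-z_0|\le u\big)\Big).$$
Errors, covariates and signs are independent. By Markov's inequality for second moments, the conditional probability is at most
$$\frac{16np\lambda_m}{\tau_m}+\frac{16u^2(1+np)}{\delta^2\tau_m}\le C\Big(\eta\,\frac{m\lambda_m}{\tau_m}+\frac{\eta^3}{\delta^2m\tau_m}\Big).$$
For small $\kappa_1$ this is at most $1/(16M)$, and then $A_n\ge c_0\eta/(8M)$. \hfill$\Box$

\medskip\noindent{\it Combining the two bounds.}
For $k\le K_0$ we have $\tau_{2^k}\le\sum_{k\le l<K_0}2^l\lambda_{2^l}+\tau_m$. Therefore
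$$\Lambda_n\le\sum_{k\le K_0}(2^k\tau_{2^k})^{1/3}\le\sum_{k\le l<K_0}2^{(k-l)/3}w_l+\sum_{k\le K_0}(2^k\tau_m)^{1/3}\le C\big(W_{K_0}+(m\tau_m)^{1/3}\big).$$
Put $x_n=\delta^{2/3}W_{K_0}$ and $y_n=(\delta^2m\tau_m)^{1/3}$. Then $(\delta_n/r_n)^{2/3}\le C(x_n+y_n)$.

Since $w_{k+1}\le4^{1/3}w_k$, we have $W_{K_0}\le C4^{q/3}W_{K_0-q}$. Lemma \ref{head} with $K=K_0-q$ gives
\begin{equation}\label{q}
A_n\ge\kappa2^{-q/2}x_n^{3/4}-C2^{-q},\qquad0\le q\le K_0.
\end{equation}
Since $x_n^3\ge\delta^2m^2\lambda_m$, the left side of \eqref{admiss} is at most $(\eta x_n^3+\eta^3)/y_n^3$.

Suppose that $A_n\to0$ along a subsequence. Letting $n\to\infty$ and then $q\to\infty$ in \eqref{q} shows that $x_n\to0$ along it. If $y_n$ stayed away from zero along a further subsequence, some fixed $\eta>0$ would satisfy \eqref{admiss}, and Lemma \ref{tail} would contradict $A_n\to0$. So $y_n\to0$, and $\delta_n/r_n\to0$ along the subsequence.

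Suppose instead that $A_n$ is bounded along a subsequence. Then $x_n$ is bounded by \eqref{q}. So is $y_n$, since otherwise every fixed $\eta$ would satisfy \eqref{admiss} infinitely often. Thus $\delta_n/r_n$ is bounded along the subsequence. We have shown that
\begin{equation}\label{An}
\delta_n\ne o(r_n)\ \Rightarrow\ \limsup_nA_n>0,\qquad\qquad\delta_n/r_n\to\infty\ \Rightarrow\ A_n\to\infty.
\end{equation}

\medskip\noindent{\it Construction of the estimators.}
Let $k=\lfloor n/2\rfloor$, $c_{n,i}=I\{i\le k\}-k/n$ and $h_b=f_b-f_0$. Define
$$U_n=\max_{b\in B_n}\frac1{\sqrt n}\Big|\sum_{i=1}^nc_{n,i}h_b(Z_i)\Big|.$$
The maximum is over finitely many values. Let $\hat b$ be the first element of $B_n$ that attains it, and put $\hat\beta=\beta+\hat b$ and $\hat\alpha=\alpha-\langle\mu,\hat b\rangle$. Then $\|\hat\beta-\beta\|\le\delta_n$, $\hat\alpha\to\alpha$ and $\hat a=0$, so that
$$D_n\ge|\hat G_n(\tfrac12,z_0)-G_n(\tfrac12,z_0)|=U_n.$$

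The $c_{n,i}$ sum to zero, so $h_b$ may be replaced by $\bar h_b=h_b-Ph_b$ in $U_n$. By \eqref{holder}, $\sup_bP|h_b|\to0$. Using $n\le3k$, desymmetrization, and Jensen's inequality given $Z_1,\dots,Z_k$, in this order, we get
\begin{align*}
A_n&\le\frac3{\sqrt n}E\sup_b\Big|\sum_{i\le k}\sigma_i\bar h_b(Z_i)\Big|+o(1)\\
&\le\frac6{\sqrt n}E\sup_b\Big|\sum_{i\le k}\bar h_b(Z_i)\Big|+o(1)\le12EU_n+o(1).
\end{align*}
By (T4), $\Var U_n\le C(\sup_bP|h_b|+n^{-1/2}EU_n)=o(1+EU_n)$. Chebyshev's inequality and \eqref{An} now show that \eqref{equiv} fails if $\delta_n\ne o(r_n)$. If $\delta_n/r_n\to\infty$, they give $T_n\ge U_n-\Op(1)\to\infty$ in probability. \hfill$\Box$

\subsection{Proof of Corollary \ref{series}}

By Cauchy's condensation test, \eqref{sum} is equivalent to $\sum_kw_k<\infty$, and boundedness of $\Lambda_n$ is equivalent to $\sum_k(2^k\tau_{2^k})^{1/3}<\infty$. These two conditions agree, because
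$$4^{-1/3}w_{k+1}\le(2^k\tau_{2^k})^{1/3}\le\sum_{l\ge k}2^{(k-l)/3}w_l.$$
If \eqref{sum} holds, $r_n$ is bounded away from zero and Theorem \ref{upper} applies. Otherwise $r_n\to0$, and Theorem \ref{lower} applies with $\delta_n=r_n^{1/2}$.

Now let the series diverge, and let $(\tilde\alpha,\tilde\beta)$ be symmetric and satisfy (a.1), with residuals $\tilde\eps_i$. Write $T_n(b)$ for the statistic computed from $(\tilde\alpha,\tilde\beta+b)$. It is not affected by a common shift of the residuals, so centering the covariates does not change it. Fix any countable dense set $\mathcal D\subset\mathcal H$. We claim that, for each $\delta\in(0,\delta_0]$,
\begin{equation}\label{blow}
\sup_{b\in\mathcal D,\ \|b\|\le\delta}T_n(b)\to\infty\quad\text{in probability}.
\end{equation}

For fixed $b$, Theorem \ref{exch}, which is proved independently below, applies to the pairs $(\eps_i-\langle X_i,b\rangle,\ \tilde\eps_i-\langle X_i,b\rangle)$. For a finite set $B$ it follows that
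$$\max_{b\in B}T_n(b)\ge\max_{b\in B}n^{-1/2}\sum_ic_{n,i}f_b(Z_i)-\op(1).$$
The right side converges in law to $\frac12\max_{b\in B}\mathbb G_b$, where $\mathbb G$ is centered Gaussian with covariance $Pf_bf_{b'}-Pf_bPf_{b'}$. The increments of $\mathbb G_b+\zeta_1Pf_b$ have variance $P|f_b-f_{b'}|$. For $B=B(\delta,K)$, Lemma \ref{cube} and the Sudakov--Fernique inequality therefore give
$$E\max_{b\in B}\mathbb G_b\ge\kappa\delta^{1/2}W_K^{3/4}-1.$$
By \eqref{holder} the covariance is continuous in $b$. So we may move the points of $B$ into $\mathcal D$, within the ball, at a further loss of at most one. The variance of $\max_b\mathbb G_b$ is at most $\max_b\Var\mathbb G_b\le1$. Since $W_K\to\infty$, \eqref{blow} follows.

Let $\hat m$ be the largest integer $m\le n$ for which some $b\in\mathcal D$ has $\|b\|\le1/m$ and $T_n(b)>m$. Let $\hat b$ be the first such $b$. If there is no such $m$, put $\hat m=0$ and $\hat b=0$. By \eqref{blow}, $\hat m\to\infty$ in probability. Hence $(\tilde\alpha,\tilde\beta+\hat b)$ has the stated properties. \hfill$\Box$

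\subsection{Proof of Proposition \ref{finite}}

By (b.3), an independent uniform permutation $\pi$ of the pairs does not change the law of $D_n$, and it leaves $\Delta_n$ fixed. We apply such a permutation and condition on the unpermuted pairs. Put $\bar d=n^{-1}\sum_id_i$ and $S_k=\sum_{i\le k}(d_{\pi(i)}-\bar d)$. Then $D_n=n^{-1/2}\max_k\|S_k\|_\infty$.

Let $\mathcal F_k$ be generated by $\pi(1),\dots,\pi(k)$. For $j>k$,
\begin{equation}\label{mart}
E[d_{\pi(j)}-\bar d\mid\mathcal F_k]=-S_k/(n-k).
\end{equation}
Thus $S_k/(n-k)$, $k<n$, is a martingale, as in Serfling (1974). Let $m=\lfloor n/2\rfloor$ and $a_i=d_{\pi(i)}-d_{\pi(m+i)}$ for $i\le m$. By \eqref{mart}, $E[\sum_{i\le m}a_i\mid\mathcal F_m]=nS_m/(n-m)$. The inequalities of Doob and Jensen give
$$E\max_{k\le m}\|S_k\|_\infty^2\le4E\Big\|\sum_{i\le m}a_i\Big\|_\infty^2=4E\Big\|\sum_{i\le m}\sigma_ia_i\Big\|_\infty^2.$$
The equality holds because swapping $\pi(i)$ and $\pi(m+i)$ preserves the law of $\pi$.

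Given $\pi$, the vectors $a(z)=(a_i(z))_{i\le m}$ include zero and satisfy
$$\|a(z)\|_2^2\le2n\Delta_n,\qquad\|a(z)-a(z')\|_2^2\le2n\big|(\hat F_n+F_n)(z)-(\hat F_n+F_n)(z')\big|.$$
They can therefore be covered by $1+4/u^2$ balls of radius $u\sqrt n$. Dudley's bound, in its $L^2$ form, yields
$$E\Big\|\sum_{i\le m}\sigma_ia_i\Big\|_\infty^2\le Cn\Big(\int_0^{(8\Delta_n)^{1/2}}\sqrt{\log(2+4/u^2)}\,du\Big)^2\le Cn\Delta_n\log(e/\Delta_n).$$
As $S_n=0$, the indices $k>m$ are handled by reversing the order. Taking expectations over the pairs completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{exch}}

If $d_i(z)\ne0$, then $z$ lies between $\eps_i$ and $\hat\eps_i$. So for every $u>0$,
$$|d_i(z)|\le I\{|F(\eps_i)-F(z)|\le u\}+I\{|F(\hat\eps_i)-F(\eps_i)|>u\}.$$
The $F(\eps_i)$ are iid uniform. The Glivenko--Cantelli theorem and (b.3) give
$$E\Delta_n\le2u+o(1)+\PP(|F(\hat\eps_1)-F(\eps_1)|>u).$$
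Hence \eqref{one} implies $\Delta_n=\op(1)$, and \eqref{equiv} follows from Proposition \ref{finite}.

Conversely, assume \eqref{equiv} and fix $z$ with $0<F(z)<1$. In the notation of the previous proof, $S_m(z)/\sqrt n=\op(1)$. By Hoeffding's (1963) inequality for sampling without replacement, these variables have uniformly sub-Gaussian tails. Therefore
$$\frac1nE\,S_m(z)^2=\frac{m(n-m)}{n(n-1)}\,Ev_n\to0,\qquad\text{where } v_n=\frac1n\sum_i(d_i(z)-\bar d(z))^2.$$
Let $p_+$ and $p_-$ be the fractions of indices with $d_i(z)=1$ and $d_i(z)=-1$. Then $p_+\le1-F_n(z)$ and $p_-\le F_n(z)$, so
$$v_n\ge p_+(1-p_+)+p_-(1-p_-)\ge(p_++p_-)\min\{F_n(z),1-F_n(z)\}.$$
It follows that $E|d_1(z)|=E(p_++p_-)\to0$. This holds for $F$-almost every $z$. Since $F$ is continuous, $\int|d_1(z)|\,dF(z)=|F(\hat\eps_1)-F(\eps_1)|$, and dominated convergence gives \eqref{one}. \hfill$\Box$

\subsection{Proof of Theorem \ref{alt}}

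Let $\tilde F$ be the empirical cdf of the last $n-k^*$ residuals. For $u>0$,
$$|d_i(z)|\le I\{|\eps_i-z|\le u\}+I\{|\hat\eps_i-\eps_i|>u\}.$$
The Glivenko--Cantelli theorem and uniform continuity of $F^{(1)}$ and $F^{(2)}$ thus give $\|\hat F_{k^*}-F^{(1)}\|_\infty+\|\tilde F-F^{(2)}\|_\infty=\op(1)$. Put $\Psi_k=k(\hat F_k-\hat F_n)$. Then, in probability,
$$\|\Psi_{k^*}\|_\infty/k^*\to s:=(1-\vartheta^*)\|F^{(1)}-F^{(2)}\|_\infty>0.$$
In particular $T_n\ge n^{-1/2}\|\Psi_{k^*}\|_\infty\to\infty$.

For $k<k^*$ define $M_k=k(\hat F_k-\hat F_{k^*})/(k^*-k)$, so that
$$\Psi_k=\frac k{k^*}\Psi_{k^*}+(k^*-k)M_k.$$
Consequently $\|\Psi_k\|_\infty\ge\|\Psi_{k^*}\|_\infty$ implies $\|M_k\|_\infty\ge\|\Psi_{k^*}\|_\infty/k^*$.

The law of the data is invariant under permutations of the first $k^*$ observations. As in Remark \ref{shuffle}, the first $k^*$ residuals are therefore exchangeable. Given $\hat F_{k^*}$, the sequence $M_k$ is a martingale, by the computation \eqref{mart}. Moreover, $-M_{k^*-L}$ is the empirical cdf of $L$ draws without replacement from these residuals, minus $\hat F_{k^*}$. Passing to draws with replacement can only increase the mean of a convex function of the sum (Hoeffding, 1963; van der Vaart and Wellner, 1996, Proposition A.1.9). The Dvoretzky--Kiefer--Wolfowitz inequality then gives $E\|M_{k^*-L}\|_\infty\le C/\sqrt L$. By Doob's inequality,
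$$\PP(n\hat\vartheta_n\le k^*-L)\le\PP\Big(\max_{k\le k^*-L}\|M_k\|_\infty\ge\frac s2\Big)+o(1)\le\frac{2C}{s\sqrt L}+o(1).$$
Reversing time gives the corresponding bound for $\PP(n\hat\vartheta_n\ge k^*+L)$. Hence $n\hat\vartheta_n-k^*=\Op(1)$. \hfill$\Box$

\end{appendix}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bai, J. (1994). Weak convergence of the sequential empirical processes of residuals in ARMA models. {\it Ann. Statist.} 22, 2051--2061.
\item Bednorz, W. and Lata{\l}a, R. (2014). On the boundedness of Bernoulli processes. {\it Ann. of Math.} 180, 1167--1203.
\item Bickel, P. J. and Wichura, M. J. (1971). Convergence criteria for multiparameter stochastic processes and some applications. {\it Ann. Math. Statist.} 42, 1656--1670.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
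\item Carlstein, E. (1988). Nonparametric change-point estimation. {\it Ann. Statist.} 16, 188--197.
\item Chen, G. and Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. {\it Ann. Statist.} 29, 748--762.
\item Cui, X., Geng, H., Wang, G., Wang, Z. and Zou, C. (2025). ART: Distribution-free and model-agnostic changepoint detection with finite-sample guarantees. arXiv:2501.04475.
\item D\"umbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. {\it Ann. Statist.} 19, 1471--1495.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.
\item Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. {\it Ann. Probab.} 33, 1060--1077.
\item Koul, H. L. (1996). Asymptotics of some estimators and sequential residual empiricals in nonlinear time series. {\it Ann. Statist.} 24, 380--404.
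\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. {\it Ann. Statist.} 24, 307--335.
\item Neumeyer, N. and Omelka, M. (2023). Generalized Hadamard differentiability of the copula mapping and its applications. arXiv:2303.16260.
\item Neumeyer, N. and Selk, L. (2024). Testing for changes in the error distribution in functional linear models. arXiv:2411.04522.
\item Neumeyer, N. and Selk, L. (2025). Goodness-of-fit testing for the error distribution in functional linear models. arXiv:2511.23137.
\item Neumeyer, N. and Van Keilegom, I. (2009). Change-point tests for the error distribution in non-parametric regression. {\it Scand. J. Statist.} 36, 518--541.
\item Picard, D. (1985). Testing and estimating change-points in time series. {\it Adv. in Appl. Probab.} 17, 841--867.
\item Portnoy, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. {\it Ann. Statist.} 14, 1152--1170.
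\item Selk, L. and Neumeyer, N. (2013). Testing for a change of the innovation distribution in nonparametric autoregression: the sequential empirical process approach. {\it Scand. J. Statist.} 40, 770--788.
\item Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. {\it Ann. Statist.} 2, 39--48.
\item Talagrand, M. (1994). Constructions of majorizing measures, Bernoulli processes and cotype. {\it Geom. Funct. Anal.} 4, 660--717.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item van Handel, R. (2018). Chaining, interpolation, and convexity. {\it J. Eur. Math. Soc.} 20, 2413--2435.
\item Vovk, V., Gammerman, A. and Shafer, G. (2005). {\it Algorithmic Learning in a Random World}. Springer.
\item Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. {\it Ann. Statist.} 38, 3412--3444.
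\end{list}

\end{document}
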